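# No Elementwise Replacement for LayerNorm Is Critical in Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing LayerNorm by a tanh-like function changes the growth of gradients with depth $B$ from a power law to $\exp(\Theta(\sqrt B))$. We ask whether another elementwise function avoids this loss. With uniform attention, unbounded functions that grow like $x^{2/3}$ do. We prove that with softmax attention none does. In infinitely wide transformers at initialization, with bidirectional or causal attention and any nondegenerate input covariance, every nonconstant Lipschitz function makes the averaged partial Jacobian norm (APJN) grow at least like $\exp(B^\gamma)$. The exponent $\gamma>0$ depends only on the weight variances. For a range of initializations that includes the standard ones, the best achievable exponent is exactly $1/2$, and a monotone function attains $\exp(O(\sqrt B))$ if and only if it is bounded. The subcriticality of Dynamic Tanh and Dynamic erf therefore cannot be repaired by choosing a better function. Normalizing groups of three channels is enough to restore a power law.

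## 1 Introduction

A deep network is called *critical* at initialization if its APJN grows at most polynomially with depth (Doshi et al., 2023). Residual networks with pre-LayerNorm have this property for all weight variances, without depth-dependent tuning.

Normalization-free transformers replace LayerNorm by a scalar function applied to each channel. Zhu et al. (2025) proposed Dynamic Tanh (DyT). Chen et al. (2025) searched over many functions, selected Dynamic erf (Derf), and identified boundedness as an empirical design rule. Alekseev (2026) then showed that tanh-like functions are *subcritical*: the APJN grows like $\exp(\Theta(\sqrt B))$. That analysis assumes uniform attention and permutation-symmetric tokens. It leaves open whether subcriticality is a defect of these particular functions or of elementwise replacement itself.

Existing theory suggests that the functions are at fault. Yang and Schoenholz (2017) found polynomial gradient growth in residual networks with activation $x_+^\beta$. Their exponent $\beta^2/((1-\beta)(2\beta-1))$ has its minimum, $4$, at $\beta=2/3$. Such power functions remain critical in transformers with uniform attention.

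We show that the softmax removes this option and every other one. Our lower bounds hold for all nonconstant Lipschitz functions, with no assumption of symmetry, monotonicity or regular behavior at infinity. They come from the derivative of the attention weights, which the uniform-attention approximation discards. At the usual vision transformer (ViT) initialization, this term turns the polynomial growth of power functions into exponential growth on symmetric inputs.

Signal propagation through attention has been studied by Noci et al. (2022), Cowsik et al. (2024), and Giorlandino and Goldt (2025). We use the many-head limit of Hron et al. (2020); see also Dinan et al. (2023). Large attention logits are a known source of instability (Zhai et al., 2023). Kim et al. (2021) proved that attention is not globally Lipschitz, and Gu et al. (2026) derived worst-case upper bounds on gradients from the growth of a block and its Jacobian. To our knowledge, no earlier result gives a superpolynomial lower bound over all replacement functions.

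Section 2 defines the model. Section 3 states the results and explains the mechanism. All proofs are in the appendix.

## 2 Background and Setup

### 2.1 Transformer

We use the architecture of Alekseev (2026), with $n\ge2$ tokens, width $d$, and $B$ blocks of two layers each:

$$
h_t^{l+1}=h_t^l+\begin{cases}\sum_{j}W_O^jW_V^j\sum_uA^j_{tu}\tilde h^l_u,& l\text{ even (attention)},\\[2pt] W_2\,\mathrm{ReLU}(W_1\tilde h_t^l),& l\text{ odd (MLP)}.\end{cases}
$$

There are $d/d_h$ heads of dimension $d_h\ge2$. The row $A^j_{t\cdot}$ is the softmax of $(W_Q^j\tilde h_t)\cdot(W_K^j\tilde h_u)/\sqrt{d_h}$, taken over all $u$ (bidirectional) or over $u\le t$ (causal).

All weights are independent centered Gaussians. Entries of $W_Q,W_K,W_V,W_O$ and $W_1\in\mathbb R^{4d\times d}$ have variances $\sigma_Q^2/d,\dots,\sigma_1^2/d$. Entries of $W_2$ have variance $\sigma_2^2/(4d)$. Put

$$
a=\tfrac12\sigma_1^2\sigma_2^2,\qquad s=\sigma_O^2\sigma_V^2,\qquad \sigma=\sigma_Q\sigma_K,\qquad \zeta=\frac a{a+s}.
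$$

The number $\zeta$ is the pre-LayerNorm exponent in Alekseev's theory. If all weights have the same standard deviation, as in ViT, then $\zeta=2/3$. If all variances equal $1/\text{fan-in}$, then $\zeta=1/3$. Uniform attention is the case $\sigma=0$.

### 2.2 Elementwise Replacements for LayerNorm

We set $\tilde h_t^l=\phi(h_t^l)$, with one function $\phi$ applied to each coordinate. Any fixed scale, shift, gain or bias is absorbed into $\phi$. For $Z\sim\mathcal N(0,1)$, define

$$
m(q)=\mathbb E\phi(\sqrt qZ),\quad V(q)=\mathbb E\phi(\sqrt qZ)^2,\quad U(q)=V(q)-m(q)^2,\quad D(q)=\mathbb E\phi'(\sqrt qZ)^2 .
$$

Let $\omega=V/U\ge1$. We call $\phi$ *centered* if $\omega$ is bounded on $[1,\infty)$. Odd functions are centered. So are nonconstant monotone functions: $U$ is then bounded below on $[1,\infty)$, and $|m(q)-\phi(0)|\le\sqrt{U(q)}$ because $\phi(0)$ is a median.

Our examples of unbounded functions are

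$$
\phi_\beta(x)=x(1+x^2)^{(\beta-1)/2},\qquad \tfrac12<\beta<1 .
$$

### 2.3 Signal Propagation at Initialization

**Assumption 2.1 (Setting).** Unless stated otherwise, $a,s,\sigma>0$ and the following hold.

1. *Function.* $\phi$ is Lipschitz, nonconstant, and $C^1$ outside a locally finite set.
2. *Inputs.* The $d$ vectors $(h^0_{t,i})_{t\le n}$ are independent with law $\mathcal N(0,\Sigma^0)$, where $\Sigma^0$ is any positive definite matrix. This is the output of a Gaussian embedding of linearly independent tokens.
3. *Width.* We let $d\to\infty$ with $n,d_h,B$ fixed.

The input is *permutation-symmetric* if attention is bidirectional and $\Sigma^0$ has diagonal entries $q^0$ and off-diagonal entries $p^0\in[0,q^0)$.

### 2.4 Averaged Partial Jacobian Norm

The APJN from the input to the output of block $B$ is

$$
\mathscr J^B=\lim_{d\to\infty}\frac1{nd}\,\mathbb E\Big\|\frac{\partial h^{2B}}{\partial h^0}\Big\|_F^2 .
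$$

It is the mean squared amplification of an isotropic gradient propagated back through the network.

## 3 Theory of Signal Propagation

### 3.1 Recurrence Relations with Softmax Attention

**Result 3.1 (Recurrences).** There are $n\times n$ matrices $\Sigma^l,\Theta^l$ with positive semidefinite increments and $\Theta^0=I$ such that $\mathscr J^B=\operatorname{tr}\Theta^{2B}/n$. To describe one layer, let $X\sim\mathcal N(0,\Sigma)$, choose $v_t\in\mathbb R^n$ with $v_t\cdot v_u=\mathbb E\phi(X_t)\phi(X_u)$, and put $\tilde\Theta_{tu}=\Theta_{tu}\,\mathbb E\phi'(X_t)\phi'(X_u)$.

An MLP layer gives

$$
\Sigma^+_{tu}=\Sigma_{tu}+a|v_t||v_u|\,\kappa\Big(\frac{v_t\cdot v_u}{|v_t||v_u|}\Big),\qquad \Theta^+_{tt}=\big(1+aD(\Sigma_{tt})\big)\Theta_{tt},\tag{1}
$$

where $\kappa(c)=\big(\sqrt{1-c^2}+c(\pi-\arccos c)\big)/\pi$.

For attention, let $\Xi,\Xi'$ be independent standard Gaussian $d_h\times n$ matrices. Let $A_{t\cdot}$ be the masked softmax of $\sigma(\Xi'v_t)\cdot(\Xi v_u)/\sqrt{d_h}$. Let $\bar v_t$ and $\Gamma_t$ be the mean and covariance of $v_u$ under $A_{t\cdot}$, and put $\lambda_t=\sigma|\Xi'v_t|/\sqrt{d_h}$. Then

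$$
\Sigma^+_{tu}=\Sigma_{tu}+s\,\mathbb E\,\bar v_t\cdot\bar v_u,\tag{2}
$$

$$
\Theta^+_{tt}=\Theta_{tt}+s\,\mathbb E\Big[\sum_{u,w}A_{tu}A_{tw}\tilde\Theta_{uw}\big(1+\lambda_t^2(v_u-\bar v_t)\cdot(v_w-\bar v_t)\big)+\frac{\sigma^2}{d_h}\tilde\Theta_{tt}\|\Gamma_t\Xi^\top\|_F^2\Big].\tag{3}
$$

The three terms in the expectation come from differentiating values, keys and queries. Each is nonnegative.

### 3.2 Lower Bounds for Every Elementwise Function

**Result 3.2 (No elementwise function is critical).** Under Assumption 2.1:

**(a)** For every $\gamma<2\zeta/(1+8\zeta)$ and all sufficiently large $B$,

$$
\mathscr J^B\ge\exp(B^\gamma).
$$

**(b)** The stretched-exponential exponent satisfies

$$
\limsup_{B\to\infty}\frac{\log\log\mathscr J^B}{\log B}\ \ge\ \min\Big\{\frac12,\,2\zeta\Big\}.
$$

**Result 3.3 (Bounded monotone functions are optimal).**

**(a)** If $\phi$ is bounded and monotone, then $\log\mathscr J^B=\Theta(\sqrt B)$.

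**(b)** Let $\zeta>1/4$. No centered function has $\log\mathscr J^B=o(\sqrt B)$, and no unbounded monotone function has $\log\mathscr J^B=O(\sqrt B)$.

Part (a) confirms Alekseev's rate for softmax attention. Together with Result 3.2(b), it shows that for $\zeta\ge1/4$ the minimum exponent over all functions is exactly $1/2$. DyT and Derf attain it.

On symmetric inputs the square-root bound holds at every depth, and a long context barely weakens it.

**Result 3.4 (All depths and context lengths).** Let the input be permutation-symmetric. Suppose that $\phi$ is monotone and $\zeta>1/4$, or that $\phi$ is centered and $\zeta>1/2$. Then there is $c>0$, independent of $B$ and $n$, such that

$$
\log\mathscr J^B\ge c\sqrt{B/\log n}.
$$

For $\phi=\phi_\beta$ and $\zeta>1/2$, the bound improves to $\log\mathscr J^B\ge cB/\sqrt{\log n}$.

### 3.3 Role of the Hypotheses

**Result 3.5 (Ways around the bounds).**

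**(a)** With uniform attention, $\phi_\beta$ gives $\mathscr J^B\le B^{O(1)}$.

**(b)** With softmax attention, $\mathscr J^B\le B^{O(1)}$ holds for LayerNorm with regularizer $\varepsilon>0$. It also holds for the map $x\mapsto x/\sqrt{\varepsilon+|x|^2/3}$ applied to disjoint triples of channels.

**(c)** If $\zeta<1/8$, there are $\beta$, a two-token input, and $\gamma<1/2$ for which $\phi_\beta$ gives $\log\mathscr J^B=O(B^\gamma)$. One can take $\gamma=O(\sqrt\zeta)$ as $\zeta\to0$.

Thus the lower bounds need both the softmax and the elementwise structure. Their exponent must also tend to zero with $\zeta$.

**Mechanism.** Let $q$ be the variance of a token and $r$ its conditional variance given another token. The proof has three steps.

1. Every nonconstant function has $D(q)\gtrsim q^{-1/2}$. A small APJN therefore forces $q$ to grow quickly.
2. Sustaining this growth requires large branch inputs, which sharpen the softmax. Its derivative then contributes roughly $\sqrt r$ to $\log\mathscr J^B$. A small APJN therefore also forces $r\ll q$.
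3. When $r\ll q$, the MLP layers pull the tokens apart. A Gaussian Hardy inequality shows that $r$ grows at least like $B^{4\zeta-o(1)}$, whatever $\phi$ is.

The last two steps give the exponent $2\zeta$. The test function in the Hardy inequality is suggested by the minimizer $\beta=2/3$ of Yang and Schoenholz.

**Comparison with experiments.** Chen et al. (2025) report that clipping unbounded functions improves ViT accuracy, and that training with $\operatorname{sign}(x)|x|^{2/3}$ diverges. Uniform-attention asymptotics rank this growth rate above tanh. Results 3.3 and 3.4 reverse that ranking. The agreement is only qualitative, since those experiments use twelve blocks.

## 4 Conclusion

A fixed elementwise function cannot make a wide softmax transformer critical. At standard initializations, bounded monotone functions already have the best possible stretched-exponential exponent. Recovering a power law requires a structural change, and coupling three channels is one such change.

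**Limitations.** The results concern initialization, with the width sent to infinity before the depth. They do not cover depth-dependent scaling, different functions in different branches, or separate query–key normalization. Outside Result 3.4, constants may depend on $n$. We do not determine the optimal exponent for $\zeta<1/4$.

# Appendix

Appendix A proves the recurrences. Appendices B–D develop the three steps of the mechanism. Appendix E proves the lower bounds and Appendix F the upper bounds.

## A The Infinite-Width Limit

This section proves Result 3.1 by the standard conditioning argument. Let $\dot h^0$ have independent standard Gaussian entries, and let $\dot h^l$ be the derivative of $h^l$ in this direction. The finite-width APJN is $\mathbb E\sum_t|\dot h_t^{2B}|^2/(nd)$.

We show by induction that the empirical law of the coordinates $(h^l_{\cdot,i},\dot h^l_{\cdot,i})$ converges in probability, weakly and with second moments, to $\mathcal N(0,\Sigma^l)\otimes\mathcal N(0,\Theta^l)$.

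Assume this at layer $l$. The normalized Gram matrix of the $2n$ vectors $\phi(h_t)$ and $\phi'(h_t)\odot\dot h_t$ then converges to the block-diagonal matrix with blocks $(v_t\cdot v_u)$ and $\tilde\Theta$. Given layer $l$, the hidden units or heads are i.i.d. Their law depends only on this Gram matrix and is continuous at its limit. By Chebyshev's inequality, the normalized Gram matrix of their outputs and output derivatives converges to its limiting expectation. Its mixed block vanishes, because the derivatives are linear in centered Gaussians independent of the outputs.

The matrix $W_2$ or $W_O$ now adds conditionally i.i.d. Gaussian vectors to the coordinates, with covariance proportional to this Gram matrix. This proves the induction step and shows that the increments are positive semidefinite.

For an MLP unit, the expectations are the ReLU kernel of Cho and Saul (2009) and $\mathbb E(\mathrm{ReLU}')^2=1/2$. This gives (1).

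For a head, the queries $\mathsf q$, keys $\mathsf k$, values $\mathsf v$ and their derivatives form six independent centered Gaussian families in the limit. The output at $t$ is $\bar{\mathsf v}_t=\sum_uA_{tu}\mathsf v_u$, and its derivative is

$$
\sum_uA_{tu}\dot{\mathsf v}_u+\sum_uA_{tu}(\mathsf v_u-\bar{\mathsf v}_t)\frac{\mathsf q_t\cdot\dot{\mathsf k}_u+\dot{\mathsf q}_t\cdot\mathsf k_u}{\sqrt{d_h}} .
$$

Taking second moments over $\mathsf v,\dot{\mathsf v},\dot{\mathsf k},\dot{\mathsf q}$ gives (2) and (3).

Finally, put $Y_l=1+\sum_t(|h_t^l|^2+|\dot h_t^l|^2)/d$. The formulas above give $\mathbb E[Y_{l+1}^k\mid h^l,\dot h^l]\le C_kY_l^{3k}$ uniformly in $d$. All moments are therefore bounded at fixed depth, and the expectations converge. ∎

## B The Cost of a Layer

**Conventions.** Constants in $\lesssim$ may depend on the model and on fixed exponents, but not on depth. If $\phi$ is affine, (1) gives $\log\mathscr J^B\gtrsim B$, which implies all our lower bounds. In Appendices B–E we assume that $\phi$ is not affine.

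For bidirectional attention put $S=T=\{1,\dots,n\}$. For causal attention put $S=\{1,2\}$ and $T=\{2\}$. Tokens in $S$ attend only within $S$, and tokens in $T$ attend to all of $S$. Define

$$
q_t=\Sigma_{tt},\qquad Q=\max_{t\in S}q_t,\qquad M=\max_{t\in S}V(q_t),\qquad \delta=\max_{t,u\in S}|v_t-v_u| .
$$

A superscript $l$ denotes layer $l$, and a subscript $b$ denotes layer $2b$. Put $\Lambda_B=1+\log(n\mathscr J^B)$. This is nondecreasing and bounds every $\log\Theta^{2B}_{tt}$.

We repeatedly use the following fact. For $g\ge0$,

$$
\sqrt q\,\mathbb Eg(\sqrt qZ)=(2\pi)^{-1/2}\int g(x)e^{-x^2/2q}dx\quad\text{is nondecreasing in }q.\tag{4}
$$

For $q$ bounded away from zero it gives $q^{-1/2}\lesssim V(q)\lesssim q$ and $q^{-1/2}\lesssim D(q)\lesssim1$, where the upper bounds use the Lipschitz property. A layer adds at most $\max(a,s)M$ to each $q_t$, $t\in S$, so $Q^{l+1}\lesssim Q^l$. An MLP layer adds $aV(q_t)$, so every $q_t$ tends to infinity.

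Fix a query $t$ and condition on $\Xi'$. After a rotation, $A_{tu}\propto e^{\lambda_t\xi\cdot v_u}$, where $\xi$ is the first row of $\Xi$. Drop the index $t$ and put

$$
\tau=\operatorname{tr}\Gamma=\sum_{u<w}A_uA_w|v_u-v_w|^2 .
$$

Gaussian integration by parts gives

$$
\lambda\,\mathbb E_\xi\tau=\mathbb E_\xi\,\xi\cdot\bar v.\tag{5}
$$

**Lemma B.1.** If $t\in T$ and $\delta>0$, then $1+(1+\lambda^2/\delta^2)\,\mathbb E_\xi\tau^2\gtrsim\delta(\lambda+\delta)$.

*Proof.* Suppose $\lambda\delta\ge6\log n$. The entropy of $A$ is at most $\log n$, so $\xi\cdot\bar v\ge\max_u\xi\cdot v_u-\lambda^{-1}\log n$. The expected maximum is at least $\delta/\sqrt{2\pi}$. Hence (5) gives $\mathbb E\tau\ge\delta/(6\lambda)$.

Next, $A_uA_w\le e^{-\lambda|\xi\cdot(v_u-v_w)|}$, so

$$
\mathbb E\sqrt\tau\le\sum_{u<w}|v_u-v_w|\,\mathbb Ee^{-\lambda|v_u-v_w||Z|/2}\le n^2/\lambda .
$$

Hölder's inequality gives $\mathbb E\tau^2\ge(\mathbb E\tau)^3/(\mathbb E\sqrt\tau)^2\gtrsim\delta^3/\lambda$. The claim follows because $\delta^3/\lambda+\lambda\delta\ge\max(2\delta^2,\lambda\delta)$.

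If $\lambda\delta<6\log n$, all $A_u$ are bounded below on $\{|\xi|\le1\}$. Then $\mathbb E\tau^2\gtrsim\delta^4$, and $1+\delta^4\gtrsim\lambda\delta+\delta^2$. ∎

**Lemma B.2.** For $B\ge1$ and every $t$,

$$
q_{t,B}\gtrsim B^2/\Lambda_B^2,\tag{6}
$$

$$
\sum_{b<B}\min\big\{1,\ \delta_b\sqrt{M_b/Q_b}\big\}\lesssim\Lambda_B.\tag{7}
$$

*Proof.* By (1), $\sum_{b<B}(q_t^{2b+1})^{-1/2}\lesssim\Lambda_B$. This gives (6), and also $\sum_{b<B}Q_b^{-1/2}\lesssim\Lambda_B$.

Let $2r_0$ be the least eigenvalue of $\Sigma^0$. Write $X_t=Y_t+\sqrt{r_0}Z_t$, with the $Z_t$ i.i.d. standard Gaussians independent of the Gaussian vector $Y$. Since $\phi$ is not affine, $g(y)=\operatorname{Var}\phi'(y+\sqrt{r_0}Z)$ is positive. Conditioning on $Y$ and using (4), we obtain on $S$

$$
\big(\mathbb E\phi'(X_t)\phi'(X_u)\big)_{t,u}\succeq\operatorname{diag}\big(\mathbb Eg(Y_t)\big)\succeq cQ^{-1/2}I .
$$

By the Schur product theorem,

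$$
\tilde\Theta\succeq cQ^{-1/2}\operatorname{diag}(\Theta_{uu})\quad\text{on }S.\tag{8}
$$

Let $j=\min_{t\in T}\Theta_{tt}$, fix $t\in T$, and suppose $\delta>0$. Up to a constant, the key term in (3) is at least

$$
jQ^{-1/2}\,\mathbb E\,\lambda^2\sum_uA_u^2|v_u-\bar v|^2 .
$$

In the causal case this holds because the two summands are equal. Since $\tau\le\delta\sum_uA_u|v_u-\bar v|$, the sum is at least $\tau^2/(n\delta^2)$.

The last $d_h-1$ rows of $\Xi$ are independent of $\Gamma$, and $\|\Gamma\|_F^2\ge\tau^2/n$. The query term is therefore $\gtrsim jQ^{-1/2}\mathbb E\tau^2$.

Now apply Lemma B.1, using $\mathbb E\lambda_t\gtrsim|v_t|$ and $|v_t|+\delta\ge\sqrt M$. We get

$$
j^+\ge j\big(1+c\,(c\,\delta\sqrt M-1)_+/\sqrt Q\big),
$$

which is also true when $\delta=0$. Take logarithms, sum over blocks, and add the bound on $\sum Q_b^{-1/2}$. ∎

**Lemma B.3.** For $b\ge1$, $M_b\ge V(Q_b)\gtrsim Q_b/b$.

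*Proof.* In each layer $l$ choose a *leader* $t\in S$ with $V(q_t^l)=M^l$. Since $M^l\lesssim q^l_t$, the layer raises $q_t$ by at most a constant factor. By (4), the MLP layer among $l,l+1$ adds $\gtrsim M^l$ to $q_t$, and it leaves $q_t\lesssim q^l_t$. Sum these increments token by token; each is counted at most twice. The layers whose leader has variance at most $x$ thus satisfy $\sum M^l\lesssim x$.

Take $x=\epsilon Q_b$. By (4), every other layer $l<2b$ has $M^l\le\epsilon^{-1/2}V(Q_b)$. Hence

$$
Q_b-Q_0\lesssim\epsilon Q_b+b\,\epsilon^{-1/2}V(Q_b).
$$

A small fixed $\epsilon$ proves the claim when $Q_b\ge2Q_0$. Otherwise $V(Q_b)\gtrsim1\gtrsim Q_b$. ∎

## C Token Separation

### C.1 Gaussian Inequalities

For $0<\rho\le q$, let $p=q-\rho$ and let $Y\sim\mathcal N(0,p)$ be independent of $Z$. Define

$$
D_\rho(q)=\rho^{-1}\,\mathbb E\operatorname{Var}\big(\phi(Y+\sqrt\rho Z)\mid Y\big),\qquad f(y)=\mathbb E\phi(y+\sqrt\rho Z)-m(\rho).
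$$

The function $f$ is smooth, Lipschitz and nonconstant, and $f(0)=0$. Put $F(q)=\mathbb Ef(Y)^2$ and, for $q>\rho$, $H(q)=\mathbb E[f(Y)^2/Y^2]$.

**Lemma C.1.**

**(a)** In $\rho$, the quantity $D_\rho(q)$ is nonincreasing and $\rho D_\rho(q)$ is nondecreasing. Also $U(q)/q\le D_\rho(q)\le D(q)$ and $\rho D_\rho(q)\le V(q)$. In $q$, the quantity $\sqrt p\,D_\rho(q)$ is nondecreasing, and so is $qD_\rho(q)$ for $q\ge2\rho$.

**(b)** At variance $q$, we have $\sqrt V\le|m(\rho)|+\sqrt{qD_\rho}$ and $|\sqrt V-\sqrt F|\le|m(\rho)|+\sqrt{\rho D_\rho}$.

**(c)** $U(\rho)\lesssim\sqrt{\rho q}\,D_\rho(q)$. Consequently $m(\rho)^2\lesssim\omega(\rho)\sqrt{\rho q}\,D_\rho(q)$ and $V(q)\lesssim\omega(\rho)\,qD_\rho(q)$.

**(d)** For $q>\rho$, we have $0<H\le4D_\rho$ and

$$
\frac d{dq}(\sqrt pH)=\frac F{2p^{3/2}},\qquad-\frac d{dq}\log H\le\min\Big\{\frac1{2p},\ \frac{D_\rho}{4F}\Big\}.
$$

*Proof.* Let $\hat\phi_k$ be the coefficients of $\phi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Then

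$$
\rho D_\rho(q)=\sum_k\hat\phi_k^2\big(1-(1-\rho/q)^k\big),\qquad qD(q)=\sum_kk\hat\phi_k^2 .
$$

The first sum is increasing and concave in $\rho$. Together with (4), this gives (a).

We have $\operatorname{Var}\phi(y+\sqrt\rho Z)\ge(\mathbb EZ\phi(y+\sqrt\rho Z))^2=\rho f'(y)^2$, so $D_\rho\ge\mathbb Ef'(Y)^2$. For $p>0$, integration by parts gives $\mathbb E[(f^2)'(Y)/Y]=F/p+H$. Expanding $\mathbb E(f'(Y)-xf(Y)/Y)^2\ge0$, as in the classical proof of Hardy's inequality, yields

$$
D_\rho\ge xF/p+x(1-x)H\qquad(x\in\mathbb R).\tag{9}
$$

Now $\mathbb E(\phi(\sqrt qZ)-m(\rho))^2=F+\rho D_\rho$. This is at most $qD_\rho$, by (9) with $x=1$, or trivially if $p=0$. The triangle inequality gives (b).

For $q_1\le q_2\le2q_1$, applying (4) to $(\phi-m(q_2))^2$ gives

$$
U(q_1)+\big(m(q_1)-m(q_2)\big)^2\le\sqrt2\,U(q_2).\tag{10}
$$

Take $q_1=\rho$ and $q_2=\min(q,2\rho)$. By (a), $U(\rho)\lesssim\rho D_\rho(q_2)\lesssim\sqrt{\rho q}\,D_\rho(q)$. The rest of (c) follows from $m^2\le\omega U$ and (b).

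For (d), taking $x=1/2$ in (9) gives $H\le4D_\rho$. The derivative of $\sqrt pH$ comes from the integral in (4). With $u=F/p$, it reads $-(\log H)'=(1-u/H)/(2p)$. Finally, (9) with $x=2/3$ gives

$$
D_\rho+4F(\log H)'\ge\tfrac23u+\tfrac29H-2u\Big(1-\frac uH\Big)=\frac2H\Big(u-\frac H3\Big)^2\ge0.\qquad∎
$$

### C.2 Growth and Cost of Separation

For each $t\in S$ fix another token $t'\in S$, and put

$$
r_t=\operatorname{Var}(X_t\mid X_{t'})=\min_x\mathbb E(X_t-xX_{t'})^2\in(0,q_t].
$$

This is nondecreasing in depth. Conditional expectation is the best predictor in $L^2$, so

$$
\delta^2\ge\operatorname{dist}(v_t,\mathbb Rv_{t'})^2\ge r_tD_{r_t}(q_t).\tag{11}
$$

**Lemma C.2.** If $r_t\le\rho\le q_t$ at an MLP layer, then

$$
\frac{r_t^+}{r_t}\ge1+aD_\rho(q_t)\Big(1-\tfrac12\sqrt{\rho D_\rho(q_t)/V(q_t)}\Big)\ge1+\tfrac a2D_\rho(q_t).
$$

*Proof.* Let $c$ be the cosine between $v_t$ and $v_{t'}$, and put $y=1-c^2$. The minimum of a sum of quadratic forms is at least the sum of their minima. So (1) gives $r_t^+-r_t\ge aV(q_t)(1-\kappa(c)^2)$.

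The function $\kappa$ is nonnegative, increasing and convex, with $\kappa(1)=1$ and $\kappa(c)\ge c$. Also $\kappa'(|c|)=1-\pi^{-1}\arcsin\sqrt y$. Therefore

$$
1-\kappa(c)^2\ge(1+|c|)(1-|c|)\kappa'(|c|)\ge y(1-\sqrt y/2).
$$

The last expression increases on $[0,1]$. By (11) and Lemma C.1(a), $y\ge r_tD_\rho(q_t)/V(q_t)$. Substitute this value and use $r_t\le\rho$. ∎

**Lemma C.3.** If $r_{t,B}\ge\rho$ for some $t\in S$, then

$$
\Lambda_{2B}\gtrsim\min\big\{B,\sqrt{\rho/\omega(\rho)}\big\}.
$$

The factor $\omega(\rho)$ can be omitted if $m(\rho)^2\le M_b/16$ for $B\le b<2B$.

*Proof.* We claim that $\delta^2\gtrsim\rho M/(\omega(\rho)Q)$ at each of these blocks. If $\delta\ge\sqrt M/2$, this holds even without $\omega$, since $\rho\le Q$. Otherwise $V(q_t)\ge M/4$, and (11) gives $\delta^2\ge\rho D_\rho(q_t)$. Lemma C.1(c) then proves the claim. Under the extra hypothesis, Lemma C.1(b) gives $q_tD_\rho(q_t)\ge M/16$, which removes $\omega$.

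By Lemma B.3, each of these $B$ blocks contributes $\gtrsim\min\{1,B^{-1}\sqrt{\rho/\omega(\rho)}\}$ to (7). ∎

## D Nearly Parallel Tokens Separate

Put $\Psi=|S|^{-1}\sum_{t\in S}\log r_t$.

We first record a fact about permutation-symmetric inputs. By (1) and (2), symmetry is preserved. The token correlation $c$ stays nonnegative, since $\kappa\ge0$ and $v_t\cdot v_u=\sum_k\hat\phi_k^2c^k$ for $t\ne u$. With $w=q(1-c)$, we have

$$
\delta^2=2wD_w(q),\qquad w\le q(1-c^2)=r_t.\tag{12}
$$

**Lemma D.1.** Let $0<\theta<4\zeta$. There are an integer $K\ge2$ and $\eta>0$ with the following property. Suppose that $N\ge1/\eta$ and $\rho$ satisfy:

- **(W1)** $r_{t,KN}\le\rho\le\eta\,q_{t,N}$ for all $t\in S$;
- **(W2)** $m(\rho)^2\le\eta\,Q_ND_\rho(Q_N)$;
- **(W3)** $\Lambda_{KN}\le\eta\min\{N,\sqrt{Q_N}\}$, or the input is permutation-symmetric.

Then $\Psi_{KN}-\Psi_N\ge\theta\log K$.

*Proof.* Fix a large $K$, and suppose there is a sequence of counterexamples with $\eta\to0$. The symbol $o(\cdot)$ refers to this sequence and is uniform over blocks. Constants depend on $K$ only where a subscript shows it. Put $\mu=Q_N/N$ and $N'=(K-1)N$.

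**1. A priori bounds.** Each $\log r_t$ is nondecreasing, so each increases by $\lesssim\log K$ between blocks $N$ and $KN$. Lemma C.2 gives

$$
\sum_{t\in S}\ \sum_{N\le b<KN}D_\rho(q_t^{2b+1})\lesssim\log K.\tag{13}
$$

By (W2) and Lemma C.1(a,b), $V(q)\lesssim Q^lD_\rho(Q^l)$ whenever $l\ge2N$ and $2\rho\le q\le Q^l$. Thus $Q_{b+1}-Q_b\lesssim Q_bD_\rho(Q^{2b+1})$, and (13) gives $Q_{KN}=O_K(Q_N)$.

For $2\rho\le q\le Q_{N'}$, the quantity $qD_\rho(q)$ is at most $Q^{2b+1}D_\rho(Q^{2b+1})$ for each of the last $N$ blocks in (13). On this range we therefore have

$$
qD_\rho(q)=O_K(\mu),\qquad V(q)=O_K(\mu),\qquad m(\rho)^2=o(\mu).\tag{14}
$$

**2. Most blocks are aligned.** Call a block $b\in[N,N')$ *aligned* if $\delta_b\le\eta^{1/4}\sqrt{M_b}$. By Lemma B.3, any other block contributes

$$
\gtrsim\eta^{1/4}K^{-1}\min\{1,\sqrt{Q_N}/N\}
$$

to (7). The first alternative in (W3) thus leaves only $o(N)$ unaligned blocks. In the symmetric case, (12), (14) and (W1) give $\delta_b^2=O_K(\eta\mu)$, while $M_b\gtrsim\mu/K$. So every block is eventually aligned.

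Each $\bar v_t$, $t\in S$, lies in the convex hull of the $v_u$, $u\in S$. In an aligned block, both $V(q_t)$ and $|\bar v_t|^2$ are therefore $(1+o(1))M_b$. Summing the attention increments over $[N,2N)$ gives $q_{t,2N}\gtrsim Q_N$ for all $t\in S$.

**3. Reduction to one token.** Fix $t\in S$ and write $q_b=q_{t,b}$. Choose an aligned block $b_0\in[2N,3N]$. By Lemma B.3,

$$
V(q_{b_0})\gtrsim q_{b_0}/N.\tag{15}
$$

By (4) and (14), on $[q_{b_0},q_{N'}]$ we have $q\asymp_KQ_N$ and $V(q)\asymp_K\mu$. Hence $q_{b+1}/q_b=1+O_K(1/N)$ for $b_0\le b<N'$. On the same interval $\rho=o(q)$ and $\rho D_\rho=o(V)$, so Lemma C.1(b) gives $F=(1+o(1))V$. Lemmas C.2 and C.1(a) now yield

$$
\log(r_{t,b+1}/r_{t,b})\ge(a-o(1))D_\rho(q_b)\qquad(b_0\le b<N').\tag{16}
$$

The nondecreasing function $\log(\sqrt qV(q))$ has total increase $O_K(1)$ on this interval. It increases by more than $N^{-1/2}$ across at most $O_K(\sqrt N)$ blocks. Call the remaining aligned blocks *regular*. All but $o(N)$ blocks are regular, and a regular block satisfies

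$$
q_{b+1}-q_b=(a+s+o(1))F(q)\qquad\text{for all }q\in[q_b,q_{b+1}].
$$

**4. The Hardy inequality.** For a regular block, Lemma C.1(a,d) gives

$$
\log\frac{H(q_b)}{H(q_{b+1})}\le\int_{q_b}^{q_{b+1}}\frac{D_\rho}{4F}\,dq\le\Big(\frac{a+s}4+o(1)\Big)D_\rho(q_{b+1}).
$$

For the other blocks use the bound $1/(2p)$ in Lemma C.1(d). Their total contribution is $o(1)$. Combining this with (16), for $b_0\le b_1\le b_2<N'$,

$$
\log\frac{r_{t,KN}}{r_{t,N}}\ge(4\zeta-o(1))\log\frac{H(q_{b_1})}{H(q_{b_2})}-o(1).\tag{17}
$$

**5. The endpoints.** Let $b_1$ be the first block with $q_{b_1}\ge2q_{b_0}$. By (4) and (15), each block from $b_0$ until then adds $\gtrsim q_{b_0}/N$ to the variance. So $b_1\lesssim N$, and $b_1\le KN/2$ if $K$ is large. Also $q_{b_1}=(2+o(1))q_{b_0}$. Integrating $(\sqrt pH)'=F/(2p^{3/2})$ over $[q_{b_0},q_{b_1}]$ gives

$$
H(q_{b_1})\gtrsim V(q_{b_0})/q_{b_0}\gtrsim1/N .
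$$

By (16) and the bound on the increase of $\log r_t$, some $b_2\in[KN/2,N')$ satisfies

$$
H(q_{b_2})\le4D_\rho(q_{b_2})\lesssim\frac{\log K}{KN}.
$$

The right side of (17) is thus at least $4\zeta(\log K-\log\log K-C)-o(1)$, with $C$ independent of $K$. For large $K$ this exceeds $\theta\log K$. Since $t\in S$ was arbitrary, we have a contradiction. ∎

## E Proofs of the Lower Bounds

### E.1 Result 3.2(a)

Fix $0<\theta<4\zeta$, and take $K,\eta$ from Lemma D.1. Write $\Lambda=\Lambda_{2B}$, and put

$$
\rho=C_1\Lambda^2,\qquad N_0=\lceil C_2\Lambda^4\rceil .
$$

Here $C_1$ is a large constant and $C_2$ is much larger. If $B<N_0$, then $\Lambda\gtrsim B^{1/4}$, which is stronger than the claim. Assume $B\ge N_0$.

For $N_0\le b\le2B$, (6) and Lemma B.3 give

$$
q_{t,b}\gtrsim C_2^2\Lambda^6,\qquad V(Q_b)\gtrsim b/\Lambda^2\ge C_2\Lambda^2 .
$$

Since $\phi$ is Lipschitz, $m(\rho)^2\lesssim C_1\Lambda^2$. The second form of Lemma C.3 therefore applies. If some $r_{t,B}\ge\rho$, it gives $\Lambda\gtrsim\min\{C_2\Lambda^4,\sqrt{C_1}\Lambda\}$, which is false for our constants. So $r_{t,B}<\rho$ for all $t\in S$.

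The same estimates, with Lemma C.1(b), verify (W1)–(W3) whenever $N_0\le N\le B/K$. Iterating Lemma D.1 gives

$$
\log\rho\ge\Psi_B\ge\Psi_0+\theta\log\frac B{KN_0}.
$$

Hence $\Lambda^2\gtrsim(B/\Lambda^4)^\theta$, that is, $\Lambda_{2B}\gtrsim B^{\theta/(2+4\theta)}$. Take $\theta$ close to $4\zeta$ and use the monotonicity of $\Lambda_B$. ∎

### E.2 Result 3.2(b)

Suppose $\Lambda_B=O(B^\gamma)$ with $0<\gamma<1/2$. We must show $\gamma\ge2\zeta$. By (6), $q_{t,B}\gtrsim B^{2-2\gamma}$. Fix $\epsilon>0$ with $\nu:=(2\gamma+\epsilon)(1+\epsilon)<1$.

We need many scales $\rho$ at which $\omega(\rho)$ is small. Let $G(q)=\max_{1\le q'\le q}U(q')$, and call $\rho\ge1$ a *record* if $U(\rho)=G(\rho)$. Applying (10) along dyadic scales gives

$$
V(q')\lesssim G(q)\log^2(2q)\qquad(q'\le q,\ q\ge1).\tag{18}
$$

So $\omega(\rho)\lesssim\log^2(2\rho)$ at every record. If $G$ were bounded, (18) would give $Q_B=O(B\log^2B)$, a contradiction. The records are therefore unbounded.

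*Claim: every large record satisfies $G(\rho^{1+\epsilon})>G(\rho)$.*

Suppose not, and let $B$ be the last block with $Q_B\le\rho^{1+\epsilon}$. Then $Q_B\asymp\rho^{1+\epsilon}$ and $B\lesssim\rho^{1+\epsilon}$. Since $\gamma(1+\epsilon)<1/2$,

$$
\Lambda_{2B}=o\big(\min\{B,\sqrt\rho/\log\rho\}\big)\qquad(\rho\to\infty).
$$

Lemma C.3 gives $r_{t,B}<\rho$ for all $t\in S$. By Lemma C.2, the sum of $D_\rho(Q^l)$ over odd $l<2B$ with $Q^l\ge\rho$ is then $\lesssim\log\rho$.

By Lemma C.1(c), each term is $\gtrsim G(\rho)\rho^{-1-\epsilon/2}$. By (18), each layer adds $\lesssim G(\rho)\log^2\rho$ to $Q$, so there are $\gtrsim\rho^{1+\epsilon}/(G(\rho)\log^2\rho)$ terms. The sum is therefore $\gtrsim\rho^{\epsilon/2}/\log^2\rho$. This contradiction proves the claim.

Applying the claim to the last record not exceeding $x$ shows that $[x,x^{1+\epsilon}]$ contains a record for all large $x$. For large $N$, choose a record $\rho\in[N^{2\gamma+\epsilon},N^\nu]$.

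Fix $0<\theta<4\zeta$, with $K,\eta$ as in Lemma D.1. Lemma C.3 gives $r_{t,KN}<\rho$ for all $t\in S$. Since $q_{t,N}\gtrsim N^{2-2\gamma}$, conditions (W1) and (W3) hold, and (W2) follows from Lemma C.1(c). Hence $\Psi_{KN}-\Psi_N\ge\theta\log K$ for all large $N$, while $\Psi_N\le\nu\log N$. This forces $\theta\le\nu$. Let $\theta\to4\zeta$ and $\epsilon\to0$. ∎

### E.3 Result 3.3(b)

In either excluded case, $\phi$ is centered, $\Lambda_B=O(\sqrt B)$, and $q_{t,B}/B\to\infty$. The last property follows from (6) in the first case. In the second it follows from $V(q)\to\infty$.

Lemma C.3 gives $r_{t,B}\le C_1B$ for large $B$. Choose $\theta\in(1,4\zeta)$ and $\rho=C_1KN$. Conditions (W1)–(W3) hold for all large $N$, with (W2) following from Lemma C.1(c). Lemma D.1 then gives $\Psi_B\ge\theta\log B-O(1)$, contradicting $r_{t,B}\le C_1B$. ∎

### E.4 Result 3.4

All tokens are now equivalent, so we may take $\Lambda_B=1+\log\mathscr J^B$ and follow a single token in Lemmas B.3 and D.1. Then $n$ enters the constants only through (7). We first show that (7) holds with right side $\sqrt{\log n}\,\Lambda_B$ and a constant independent of $n$.

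We may choose $v_u-v_w=(\delta/\sqrt2)(e_u-e_w)$. Then $A=\operatorname{softmax}(z\xi)$ with $z=\lambda\delta/\sqrt2$, and

$$
\lambda^2\sum_uA_u^2|v_u-\bar v|^2\ge z^2\sum_uA_u^2(1-A_u)^2 .\tag{19}
$$

Suppose $z\ge12\sqrt{\log n}$. Integration by parts gives $z\,\mathbb E(1-|A|^2)=\mathbb E\,A\cdot\xi\le\sqrt{2\log n}$. Hence $\mathbb P(\max_uA_u>1/2)\ge3/4$.

Write $A_u=(1+e^{-z(\xi_u-y_u)})^{-1}$, where $y_u\ge\max_{w\ne u}\xi_w$ is independent of $\xi_u$. Then

$$
\sum_u\mathbb P(\xi_u>y_u\ge-1)\ge\tfrac34-n\,\mathbb P(Z<-1)^{n-1}\ge0.4 .
$$

For $y\ge-1$, we have $\mathbb P(Z>y)\lesssim e^{-y^2/2}\lesssim z\,\mathbb P(|Z-y|\le1/z)$. Also $A_u(1-A_u)\ge1/6$ when $|\xi_u-y_u|\le1/z$. So (19) has expectation $\gtrsim z$.

For every $z$, the expectation is therefore at least $c(z-12\sqrt{\log n})$. Using (8) and summing as in Lemma B.2 proves the stated form of (7). Lemma C.3 then holds with $\sqrt{\log n}\,\Lambda_{2B}$ on its left side. The symmetric case of Lemma D.1 does not use (7), so its $K$ and $\eta$ are independent of $n$.

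Fix $0<\theta<4\zeta$, and take $\rho=\eta'Q_N$ with $\eta'$ a small constant. For large $N$, (W2) follows from Lemma C.1(c), because $\phi$ is centered. Lemma D.1 gives

$$
r_{KN}\ge\min\{\eta'Q_N,\ K^\theta r_N\}.
$$

Iterating, $r_B\gtrsim\min_{1\le N\le B}Q_N(B/N)^\theta$. Lemma C.3 yields

$$
\sqrt{\log n}\;\Lambda_{2B}\gtrsim\min\Big\{B,\ \min_{1\le N\le B}\sqrt{Q_N}\,(B/N)^{\theta/2}\Big\}.
$$

The three cases follow.

- For monotone $\phi$, take $\theta=1$ and use $Q_N\gtrsim N$.
- For centered $\phi$ and $\zeta>1/2$, take $\theta=2$ and use (6). This gives $\sqrt{\log n}\,\Lambda_{2B}^2\gtrsim B$.
- For $\phi_\beta$, take $\theta=2$. Since $V(q)\gtrsim\sqrt q$, we have $Q_N\gtrsim N^2$.

Finally, $\Lambda_B\lesssim\log\mathscr J^B$ for $B\ge1$, by (1) in the first block. ∎

## F Proofs of the Upper Bounds

In this section $M$ and $\delta$ are taken over all tokens. Put $D_*=\max_tD(q_t)$ and $\Theta_*=\max_t\Theta_{tt}$, so that $|\tilde\Theta_{uw}|\le D_*\Theta_*$.

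In (3), the value term is at most $D_*\Theta_*$. The key term is at most $D_*\Theta_*\mathbb E\lambda^2\tau$, and (5) gives $\lambda^2\mathbb E_\xi\tau\le\lambda\delta\sqrt n$. The query term is $\lesssim\sigma^2D_*\Theta_*\delta^4$. Together with (1), this gives

$$
\log\mathscr J^B\lesssim\sum_{l<2B}D_*^l\Big(1+\sigma\delta^l\sqrt{M^l}+\sigma^2(\delta^l)^4\Big).\tag{20}
$$

**Result 3.3(a).** Here $V\asymp1$, so $M$ and $\delta$ are bounded and $q_{t,b}\asymp b$. A bounded monotone Lipschitz function has $\int\phi'^2<\infty$, so $D(q)\lesssim q^{-1/2}$. The upper bound follows from (20), and the lower bound from (6). ∎

**Result 3.5(a).** For $\phi_\beta$, dominated convergence gives, as $q\to\infty$,

$$
V(q)\sim q^\beta\,\mathbb E|Z|^{2\beta},\qquad \frac{qD(q)}{V(q)}\to R:=\frac{\beta^2}{2\beta-1}.\tag{21}
$$

Hence $q_{t,b}\asymp b^{1/(1-\beta)}$ and $D_*^l\lesssim1/(l+1)$. Apply (20) with $\sigma=0$. ∎

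**Result 3.5(b).** Both maps are Lipschitz, and Appendix A applies to them. For LayerNorm, the coordinate means and $h_t\cdot\dot h_t/d$ vanish in the limit. This gives $V(q)=q/(q+\varepsilon)$ and $D(q)=1/(q+\varepsilon)$.

For the map $\Phi$ on triples, use the empirical law of triples of coordinates. With $\mathbf Z$ standard Gaussian in $\mathbb R^3$,

$$
V(q)=\tfrac13\mathbb E|\Phi(\sqrt q\mathbf Z)|^2,\qquad D(q)=\tfrac13\mathbb E\|\nabla\Phi(\sqrt q\mathbf Z)\|_F^2\le\frac3q\,\mathbb E|\mathbf Z|^{-2}=\frac3q .
$$

In both cases $V\asymp1$ and $q_{t,b}\asymp b$. So (20) is $O(\log B)$. ∎

**Result 3.5(c).** Take $\phi_\beta$ and a permutation-symmetric input with $n=2$. Let $w=\Sigma_{11}-\Sigma_{12}$. By (12), $\delta^2\le2wD(q)$. Since $\kappa(c)\ge c$, an MLP layer adds at most $awD(q)$ to $w$. An attention layer adds

$$
\tfrac s2\,\delta^2\,\mathbb E(A_{11}-A_{21})^2 .
$$

Given the keys, $A_{t1}=g(Y_t)$, where $g$ is monotone with values in $[0,1]$ and $Y_1,Y_2$ are standard Gaussians with correlation $1-\delta^2/(2V)$. Thus

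$$
\mathbb E|g(Y_1)-g(Y_2)|\le\sup_y\mathbb P(y\text{ lies between }Y_1\text{ and }Y_2).
$$

This bound does not depend on $g$, and it tends to zero with $w/q$.

It follows from (21) that, as $q\to\infty$ and $w/q\to0$, a block increases $\log w$ by at most $(aR+o(1))V/q$. It increases $\log q$ by $(a+s+o(1))V/q$.

Suppose $\zeta R<\nu<2-3\beta$. Choose the input with $q^0$ large and $w^0/q^0$ small. Since $\nu<1$, induction shows that $w/q$ stays small and that $w_b/q_b^\nu$ is nonincreasing. Therefore $\delta^2\lesssim q^{\nu+\beta-1}\lesssim1$ and $\delta\sqrt M\lesssim q^{(\nu+2\beta-1)/2}$. Now (20) gives

$$
\log\mathscr J^B=O(B^\gamma),\qquad\gamma=\frac{\nu+2\beta-1}{2(1-\beta)}<\frac12 .
$$

For $\beta=4/7$, such a $\nu$ exists exactly when $\zeta<1/8$. For small $\zeta$, the choice $2\beta-1=\nu=\sqrt\zeta$ gives $\gamma=O(\sqrt\zeta)$. ∎
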